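\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\en}{\varepsilon^{(n)}}

\begin{document}

\begin{center}
{\Large\bf A short derivation of the nonlinear eigenvalue problem\\[1mm]
for optimal resonances in 1-D optical cavities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{0.5cm}

\noindent{\bf Abstract.}
We consider a 1-D optical cavity that is closed by a perfect conductor at one end and open at the other. Its permittivity is a measurable function with values in an interval $[\ep_1,\ep_2]$, where $1\le\ep_1<\ep_2$. Karabash showed that a resonance whose decay rate is locally extremal for its frequency is an eigenvalue of a nonlinear bang-bang problem. He deduced that the minimal decay rate and all optimal cavities for an admissible frequency are given by the zeroes of a function of two variables. We give a short self-contained proof of both results that uses no perturbation theory of eigenvalues. The spectral parameter is fixed at a point where nearby cavities have no resonance, and a penalized modulus of the characteristic function is minimized over these cavities. This one argument covers local minima and maxima, resonances of any multiplicity, and the zero frequency.

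\section{Introduction}

Light stored in an open cavity gradually escapes from it. The free oscillations of the field are therefore described by complex numbers $\om=\alpha-\ii\beta$, known as resonances or quasi-normal (QN) eigenvalues. Here $\alpha$ is the frequency and $\beta>0$ is the decay rate. A basic design question is how to distribute the available materials so that $\beta$ is as small as possible for a prescribed $\alpha$. For Schr\"odinger operators, questions of this kind go back to Harrell and Svirsky \cite{HS86}.

For 1-D cavities with permittivity between $\ep_1$ and $\ep_2$, an answer was given by Karabash \cite{Ka13b}. A locally extremal cavity takes only the values $\ep_1$ and $\ep_2$, and switches between them according to the sign of $\im E^2$ for a suitable mode $E$ \cite[Theorem 5]{Ka13b}. This leads to the main result of that paper \cite[Theorem 6]{Ka13b}, which expresses the minimal decay rate and all optimal cavities through the zeroes of a function $W(z,\theta)$.

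The proof in \cite{Ka13b} follows the motion of $\om$ as the cavity varies, and so meets two obstacles. The eigenvalue may be multiple, in which case it need not be differentiable. It also has to be kept exactly on the line $\re\om=\alpha$. Both obstacles are overcome by the two-parameter perturbation method of \cite{Ka13a}, which rests on the Weierstrass preparation theorem and Puiseux series. Measurable permittivities and the frequency $\alpha=0$ need further arguments, for which \cite{Ka13b} refers to \cite{Ka13a}. The method was refined by homotopy arguments in \cite{Ka14} and extended to two-side open cavities in \cite{KLV17}.

The other derivations known to us need additional assumptions. The shorter arguments of \cite[Proposition 4.3]{OW13} and \cite{EK19}, given for related models, assume that the eigenvalue is non-degenerate. In \cite{KKV20} the nonlinear equation is obtained from the Pontryagin maximum principle for a minimum-time problem. The minimization of the decay rate is linked to that problem by a controllability analysis, under the assumption that the outer permittivity lies in $[\ep_1,\ep_2]$.

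The goal of this paper is to prove the two theorems of \cite{Ka13b}, in their full generality, without following any eigenvalue. QN eigenvalues of a cavity $\eta$ are the zeroes of a characteristic function $F(\cdot\,;\eta)$. If $\om$ and $\ep$ are locally extremal, there are points $z$ arbitrarily close to $\om$ such that $F(z;\eta)\ne0$ for all admissible $\eta$ in a fixed neighborhood of $\ep$. We fix such a point and minimize
\[
|F(z;\eta)|+\|\eta-\ep\|_{L^2}^2
\]
over this neighborhood. Since $F$ does not vanish there, its modulus is differentiable. As $z\to\om$, the first order condition at the minimum becomes the switching rule. Neither obstacle arises, because we choose $z$ on the line $\re z=\alpha$ and use only the continuity of $F$ in $z$.

This kind of penalization is classical in optimization. We borrow it from McShane's proof of the Lagrange multiplier rule \cite{Mc73} and, more closely, from Mordukhovich's method of metric approximations \cite{Mo80}, \cite[Chapter 2]{Mo06}. Our contribution is the observation that, when applied to $F$, it replaces the whole perturbation analysis.

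Section \ref{s model} states the problem. Section \ref{s basic} collects elementary facts, versions of which are also used in \cite{Ka13a,Ka13b}. We prove them so that nothing depends on those papers. The penalization is carried out in Section \ref{s pen}, and the two theorems are obtained in Section \ref{s nonlin}. Besides basic facts on linear differential equations, we use only the Arzel\`a--Ascoli theorem and weak compactness in $L^2$.

\section{The model and the optimization problem}\label{s model}

We use the setting of \cite{Ka13b}. The cavity occupies the interval $0<s<l$ and has permittivity $\ep(s)$. There is a perfect conductor to its left and a homogeneous medium of permittivity $\ep_\infty\ge1$ to its right. Put $\nu=\sqrt{\ep_\infty}$. A field $E(s)e^{-\ii zt}$ satisfies
\begin{gather}
E''=-z^2\ep E,\qquad 0<s<l, \label{e eq}\\
E(0)=0,\qquad E'(l)=\ii\nu zE(l). \label{e bc}
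\end{gather}
The units are chosen so that the speed of light $c$ equals $1$. To restore it, divide the spectral parameter by $c$. Throughout, a solution of a second order equation is a function with absolutely continuous derivative that satisfies the equation almost everywhere (a.e.).

If (\ref{e eq}), (\ref{e bc}) has a nontrivial solution for $z=\om$, then $\om$ is a \emph{QN eigenvalue} of $\ep$ and the solution is a \emph{QN mode}. The \emph{frequency} of $\om$ is $\re\om$, and its \emph{decay rate} is $-\im\om$.

Fix $1\le\ep_1<\ep_2$. The family of \emph{admissible cavities} is
\[
\Adm=\{\ep\in L^\infty(0,l):\ \ep_1\le\ep(s)\le\ep_2\ \text{a.e.}\}.
\]
When $\om$ is a QN eigenvalue of $\ep\in\Adm$, the pair $\{\om,\ep\}$ and the frequency $\re\om$ are also called \emph{admissible}. The \emph{minimal decay rate} $\beta_{\min}(\alpha)$ for an admissible frequency $\alpha$ is the infimum of $-\im\om$ over admissible pairs with $\re\om=\alpha$. An admissible cavity is \emph{optimal} for $\alpha$ if it has the QN eigenvalue $\alpha-\ii\beta_{\min}(\alpha)$. The problem is to find $\beta_{\min}(\alpha)$ and the optimal cavities.

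An admissible pair $\{\om,\ep\}$ is a \emph{local minimizer} for the frequency $\alpha=\re\om$ if there is $\delta>0$ such that $-\im z\ge-\im\om$ for all admissible pairs $\{z,\eta\}$ with
\begin{equation}\label{e loc}
\re z=\alpha,\qquad |z-\om|<\delta,\qquad |\eta(s)-\ep(s)|<\delta\ \text{ a.e.}
\end{equation}
The opposite inequality between the decay rates defines a \emph{local maximizer}. A pair of either kind is a \emph{local extremizer}.

\section{QN eigenvalues: elementary facts}\label{s basic}

\subsection{The characteristic function}

Let $\psi(s,z;\ep)$ and $u(s,z;\ep)$ be the solutions of (\ref{e eq}) with
\[
\psi(0)=0,\quad\psi'(0)=1,\qquad\qquad u(l)=1,\quad u'(l)=\ii\nu z .
\]
The QN eigenvalues of $\ep$ are the zeroes of
\[
F(z;\ep)=\ii\nu z\,\psi(l,z;\ep)-\psi'(l,z;\ep).
\]
They are nonzero, since $F(0;\ep)=-1$. At a QN eigenvalue $\om$, the solutions $\psi$ and $\psi(l)u$ have the same Cauchy data at $l$. Hence
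\begin{equation}\label{e u}
\psi(l,\om;\ep)\ne0,\qquad u(s,\om;\ep)=\psi(s,\om;\ep)/\psi(l,\om;\ep).
\end{equation}

We regard $\Adm$ as a subset of the real space $L^2(0,l)$, with norm $\|\cdot\|$. Since $\Adm$ is bounded, each of its closed convex subsets, including $\Adm$ itself, is weakly sequentially compact.

\begin{lemma}\label{l cont}
Let $z_n\to z$, and let $\en\in\Adm$ converge weakly to $\ep$. Then $\psi(\cdot,z_n;\en)\to\psi(\cdot,z;\ep)$ and $u(\cdot,z_n;\en)\to u(\cdot,z;\ep)$ in $C^1[0,l]$. In particular, $F(z_n;\en)\to F(z;\ep)$.
\end{lemma}

Let $y_n$ be either of the two sequences of solutions. By Gronwall's inequality and (\ref{e eq}), the functions $y_n$, $y_n'$, $y_n''$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges in $C^1[0,l]$ to some $y$. Passing to the limit in the Cauchy data and in
\[
y_n'(s)=y_n'(0)-z_n^2\int_0^s\en y_n\dd\tau ,
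\]
we see that $y$ solves the limiting Cauchy problem. That problem has only one solution, so the whole sequence converges to it. \qed

\begin{lemma}\label{l der}
Let $z\in\CC$ and $\ep,\ep+h\in\Adm$. Then
\[
\lim_{t\to0^+}\frac{F(z;\ep+th)-F(z;\ep)}{t}=z^2\int_0^l h(s)\,\psi(s,z;\ep)\,u(s,z;\ep)\dd s .
\]
\end{lemma}

For $0\le t\le1$, put $\psi_t=\psi(\cdot,z;\ep+th)$ and $u=u(\cdot,z;\ep)$. Integration of the identity $(\psi_tu'-\psi_t'u)'=tz^2h\psi_tu$ gives
\[
F(z;\ep+th)+u(0)=tz^2\int_0^l h\psi_tu\dd s .
\]
Taking $t=0$ shows that $u(0)=-F(z;\ep)$. Now divide by $t>0$ and apply Lemma \ref{l cont}. \qed

\subsection{Existence of optimal cavities and rotation of solutions}

Both lemmas of this subsection use the following identity for $\psi=\psi(\cdot,z;\ep)$, which is checked by differentiation:
\begin{equation}\label{e Green}
\overline{\psi(s)}\,\psi'(s)=\int_0^s\bigl(|\psi'|^2-z^2\ep|\psi|^2\bigr)\dd\tau .
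\end{equation}

\begin{lemma}\label{l exist}
QN eigenvalues of admissible cavities have positive decay rates. Every admissible frequency has an optimal cavity.
\end{lemma}

Let $\{\om,\ep\}$ be admissible. Put $z=\om$ and $s=l$ in (\ref{e Green}), divide by $\om$, and take imaginary parts. This gives
\[
\nu|\psi(l)|^2=-\im\om\int_0^l\bigl(|\om|^{-2}|\psi'|^2+\ep|\psi|^2\bigr)\dd s ,
\]
so $-\im\om>0$ by (\ref{e u}). In particular, $\beta_{\min}(\alpha)$ is finite for an admissible $\alpha$. Choose admissible pairs $\{\alpha-\ii\beta_n,\en\}$ such that $\beta_n\to\beta_{\min}(\alpha)$ and $\en$ converges weakly. By Lemma \ref{l cont}, the weak limit is optimal. \qed

\begin{lemma}\label{l rot}
Let $z\in\CC$ and $\ep\in\Adm$. Then $\psi=\psi(\cdot,z;\ep)$ has finitely many zeroes in $[0,l]$, and $\psi^2=|\psi|^2e^{\ii\xi}$ for a continuous real function $\xi$ on $[0,l]$ with $\xi(0)=0$. This function is strictly increasing if $\im z^2<0$, strictly decreasing if $\im z^2>0$, and identically zero if $\im z^2=0$.
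\end{lemma}

The zeroes of a nontrivial solution are simple, so there are finitely many of them. If $z^2$ is real, then $\psi$ is real and $\xi=0$. Otherwise, (\ref{e Green}) shows that for $s>0$ the number $\im(\overline\psi\psi')$ is nonzero and has the sign of $-\im z^2$. Thus $\psi(s)/s$, extended by the value $1$ at $s=0$, is continuous and has no zeroes. Let $\xi$ be twice the continuous branch of its argument that vanishes at $0$. Then $\xi'=2\im(\overline\psi\psi')/|\psi|^2$ has the required sign on $(0,l]$. \qed

\section{Penalization at a fixed spectral parameter}\label{s pen}

The next lemma takes the place of the two-parameter perturbation method.

\begin{lemma}\label{l key}
Let $\{\om,\ep\}$ be an admissible pair, and let $U\subset\Adm$ be a closed convex set containing $\ep$. Suppose that $z_n\to\om$ and that no $z_n$ is a QN eigenvalue of a cavity from $U$. Then there is a complex number $\mu\ne0$ such that
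\begin{equation}\label{e vi}
\int_0^l\bigl(\eta(s)-\ep(s)\bigr)\re\bigl(\mu\,\psi^2(s,\om;\ep)\bigr)\dd s\ge0\qquad\text{for all }\eta\in U .
\end{equation}
If all $z_n$ are purely imaginary, then $\mu$ can be taken real.
\end{lemma}

To prove this, consider the functionals
\[
J_n(\eta)=|F(z_n;\eta)|+\|\eta-\ep\|^2,\qquad\eta\in U .
\]
The first term is weakly sequentially continuous by Lemma \ref{l cont}, and the second is weakly lower semicontinuous. So $J_n$ attains its minimum at some $\en\in U$. Comparison with $\ep$ gives
\begin{equation}\label{e conv}
\|\en-\ep\|^2\le J_n(\en)\le J_n(\ep)=|F(z_n;\ep)|\to|F(\om;\ep)|=0 .
\end{equation}
By assumption, $F_n=F(z_n;\en)$ is nonzero. Passing to a subsequence, we may suppose that the numbers $\lambda_n=\overline{F_n}/|F_n|$ converge to some $\lambda$ with $|\lambda|=1$.

Let $\eta\in U$ and $h_n=\eta-\en$. Since $U$ is convex, the function $t\mapsto J_n(\en+th_n)$ is defined on $[0,1]$ and is minimal at $t=0$. By Lemma \ref{l der} and $F_n\neq0$, it has a right derivative at $0$, which must be nonnegative:
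\[
\re\Bigl(\lambda_nz_n^2\int_0^lh_n\,\psi(s,z_n;\en)\,u(s,z_n;\en)\dd s\Bigr)+2\int_0^l(\en-\ep)h_n\dd s\ \ge\ 0 .
\]
Let $n\to\infty$. By (\ref{e conv}), $h_n\to\eta-\ep$ in $L^2$ and the last integral tends to zero. By Lemma \ref{l cont} and (\ref{e u}), the limit is (\ref{e vi}) with
\[
\mu=\lambda\om^2/\psi(l,\om;\ep)\ne0 .
\]
Finally, $\psi$ and $F$ are real for purely imaginary $z$. So if all $z_n$ are purely imaginary, then $\lambda_n$, $\lambda$, and $\mu$ are real. \qed

\section{The nonlinear eigenvalue problem and optimal cavities}\label{s nonlin}

For $w\in\CC$, put
\[
B(w)=\begin{cases}\ep_2,&\text{if }\im w^2>0,\\ \ep_1,&\text{if }\im w^2\le0.\end{cases}
\]
In the notation of \cite{Ka13b}, $B(w)=\ep_1+(\ep_2-\ep_1)\chi_{\im z>0}(w^2)$. For every continuous function $E$ on $[0,l]$, the composition $B(E)$ is an admissible cavity.

\begin{theorem}[{\cite[Theorem 5]{Ka13b}}]\label{t loc}
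Let $\{\om,\ep\}$ be a local extremizer for the frequency $\alpha=\re\om$. Then there is $\theta\in(-\pi,\pi]$ such that the QN mode $E=e^{\ii\theta}\psi(\cdot,\om;\ep)$ satisfies
\begin{equation}\label{e bang}
\ep(s)=B(E(s))\quad\text{a.e. on }(0,l).
\end{equation}
In particular, $E$ is a nontrivial solution of the nonlinear eigenvalue problem
\[
E''=-\om^2B(E)E,\qquad E(0)=0,\qquad E'(l)=\ii\nu\om E(l).
\]
\end{theorem}

Take $\delta$ from (\ref{e loc}) and put
\[
U=\{\eta\in\Adm:\ |\eta-\ep|\le\delta/2\ \text{a.e.}\},\qquad z_n=\om\pm\frac{\ii\delta}{2n},
\]
with the plus sign for a minimizer and the minus sign for a maximizer. By local extremality, no $z_n$ is a QN eigenvalue of a cavity from $U$. So Lemma \ref{l key} provides a number $\mu\ne0$, which is real if $\alpha=0$.

Write $\psi=\psi(\cdot,\om;\ep)$ and choose $\theta\in(-\pi,\pi]$ with $e^{2\ii\theta}=-\ii\mu/|\mu|$. Then $E=e^{\ii\theta}\psi$ satisfies $\im E^2=-\re(\mu\psi^2)/|\mu|$. For small $t>0$, the cavity $\eta=\ep+t(B(E)-\ep)$ belongs to $U$, and (\ref{e vi}) gives
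\[
\int_0^l\bigl(B(E)-\ep\bigr)\im E^2\dd s\le0 .
\]
The integrand is nonnegative by the definition of $B$. Hence $\ep=B(E)$ a.e. on the set where $\im E^2\ne0$.

It remains to see that $\im E^2$ has only finitely many zeroes. By Lemma \ref{l rot}, this is true of $\psi$. If $\alpha=0$, then $\mu$ is real and $|\im E^2|=\psi^2$. If $\alpha\ne0$, then $\im\om^2=2\alpha\im\om\ne0$ by Lemma \ref{l exist}, so $\im E^2=|\psi|^2\sin(2\theta+\xi)$ with $\xi$ bounded and strictly monotone. In both cases the zero set is finite. This proves (\ref{e bang}), and shows also that $\ep$ consists of finitely many layers. \qed

\medskip
To define $W$, we need the unique solvability of a nonlinear Cauchy problem. It is stated in \cite{Ka13b} without proof (the solutions of this equation are studied further in \cite{KLV17}). We check it layer by layer.

\begin{lemma}\label{l Psi}
For all $z\in\CC$ and $\theta\in\RR$, the problem
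\begin{equation}\label{e Psi}
\Psi''=-z^2B(\Psi)\Psi,\qquad\Psi(0)=0,\qquad\Psi'(0)=e^{\ii\theta}
\end{equation}
has exactly one solution $\Psi(s;z,\theta)$ on $[0,l]$.
\end{lemma}

Fix $z$ and $\theta$. For $\ep\in\Adm$, put $T\ep=B(e^{\ii\theta}\psi(\cdot,z;\ep))$. The formulas $\ep=B(\Psi)$ and $\Psi=e^{\ii\theta}\psi(\cdot,z;\ep)$ identify the solutions of (\ref{e Psi}) with the fixed points of $T$. The restriction of $T\ep$ to an interval $(0,a)$ depends only on the restriction of $\ep$ to that interval.

Outside a finite set, the value of $T\ep$ is determined by the sign of $\sin(2\theta+\xi)$. By Lemma \ref{l rot}, $\xi$ is continuous and is constant, strictly increasing, or strictly decreasing, the case depending only on $z$. This has the following consequence.
\begin{itemize}
\item[$(*)$] For $0\le a<l$, the function $T\ep$ is a.e. equal to a constant on some interval $(a,a')$ with $a'>a$. This constant is determined by $\xi(a)$, and hence by the restriction of $\ep$ to $(0,a)$.
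\end{itemize}

Call $\ep$ \emph{consistent up to $b$} if $\ep=T\ep$ a.e. on $(0,b)$. Two cavities consistent up to $b$ agree a.e. on $(0,b)$. Indeed, let $a\in[0,b]$ be the largest number such that they agree a.e. on $(0,a)$. If $a<b$, then by $(*)$ they agree beyond $a$, which is impossible. For $b=l$ this gives uniqueness.

Now let $a$ be the supremum of those $b\in[0,l]$ up to which some cavity is consistent ($b=0$ is such a number). By what was just shown, these cavities fit together into one that is consistent up to $a$. If $a<l$, redefine it on $(a,l)$ to be the constant from $(*)$. This does not change that constant, so the new cavity is consistent beyond $a$, a contradiction. Thus $a=l$, and $T$ has a fixed point. \qed

\medskip
Following \cite{Ka13b}, define
\[
W(z,\theta)=\ii\nu z\,\Psi(l;z,\theta)-\Psi'(l;z,\theta),\qquad z\in\CC,\quad-\pi<\theta\le\pi .
\]
We can now prove the main theorem.

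\begin{theorem}[{\cite[Theorem 6]{Ka13b}}]\label{t opt}
Let $\alpha$ be an admissible frequency. Then
\[
\beta_{\min}(\alpha)=\min\{\beta\in\RR:\ W(\alpha-\ii\beta,\theta)=0\ \text{for some }\theta\in(-\pi,\pi]\}.
\]
Put $\om=\alpha-\ii\beta_{\min}(\alpha)$. A cavity $\ep$ is optimal for $\alpha$ if and only if
\[
\ep(s)=B\bigl(\Psi(s;\om,\theta)\bigr)\quad\text{a.e. on }(0,l)
\]
for some $\theta\in(-\pi,\pi]$ with $W(\om,\theta)=0$.
\end{theorem}

Suppose that $W(z,\theta)=0$, where $z=\alpha-\ii\beta$. Then $\Psi=\Psi(\cdot;z,\theta)$ is a QN mode of the admissible cavity $B(\Psi)$, with the QN eigenvalue $z$. Hence $\beta\ge\beta_{\min}(\alpha)$, and in the case of equality $B(\Psi)$ is optimal.

Conversely, let $\ep$ be any cavity optimal for $\alpha$. At least one exists by Lemma \ref{l exist}. The pair $\{\om,\ep\}$ is a local minimizer. The mode $E$ from Theorem \ref{t loc} solves (\ref{e Psi}) with $z=\om$, so $E=\Psi(\cdot;\om,\theta)$ by Lemma \ref{l Psi}. Therefore $W(\om,\theta)=0$ and $\ep=B(\Psi(\cdot;\om,\theta))$ a.e. In particular, the minimum in the statement is attained at $\beta_{\min}(\alpha)$. \qed

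\section{Conclusions}

We have reproved Karabash's description of locally extremal and optimal 1-D cavities for all measurable permittivities with $\ep_1\le\ep\le\ep_2$, all $\ep_\infty\ge1$, and all admissible frequencies. The central step is Lemma \ref{l key}. It needs one Wronskian identity and the weak continuity of solutions, and the latter is required in any case for the existence of optimal cavities.

Several parts of the original proof become unnecessary. The function $F$ is never differentiated in $z$, so its analyticity, the multiplicity of $\om$, and the splitting of $\om$ under perturbations play no role. The phase of the extremal mode comes from the limit of the unit numbers $\lambda_n$, so the convex set of directional derivatives need not be studied. The single direction $B(E)-\ep$ replaces the perturbations supported on small sets, so measurable permittivities cause no extra work. For the zero frequency, one only has to notice that the numbers $\lambda_n$ are real.

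\end{document}
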